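# An Elementary Analysis of Robust Bayes Error Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes error rate is the smallest error probability that a classifier can attain. Jeong, Cardone and Dytso (2023) estimate it from soft labels and use a median of block averages to resist outliers. Their deviation bound and limit law for this median are imported from a general theory that rests on the Berry–Esseen theorem with a nearly optimal constant. We prove both statements from first principles, with the same constants and half the failure probability. The proof is built on a single one-sided inequality, obtained by adding one extra summand, resampling it, and applying the Cauchy–Schwarz inequality. It uses no Fourier analysis, smoothing, induction or central limit theorem. We also give short proofs of the guarantees for their base and denoising estimators.

## 1 Introduction

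A test error is hard to interpret unless one knows how much of it is unavoidable. The unavoidable part is the Bayes error rate (BER). When the labels are soft, meaning that they record the posterior class probabilities, the BER is the mean of a bounded observable quantity. Ishida et al. [6] used this fact for two classes. Jeong, Cardone and Dytso [7] treated any number of classes and studied three estimators: an average, a robust median of block averages, and an average of denoised labels.

The deepest result of [7], and our main subject, is its Theorem 2 on the median. To reach accuracy $n^{-1/2}$ with $K$ blocks, one must know the probability that a block average exceeds a threshold near the BER to within about $K^{-1/2}$. The central limit theorem does not supply this precision. The argument in [7] invokes results of Minsker [10], which invoke the Berry–Esseen theorem with Shevtsova's constant $0.4748$ [13]. The size of this constant matters, since it enters the deviation bound. Appendix A discusses this route and its variants.

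**Contributions.** We replace that chain of results by one elementary inequality, Proposition 1 in Section 3. Its proof adapts a monotonicity argument of Shao and Zhang [12] within Stein's method [14]. It yields the limit law of the base estimator (Section 3), as well as the deviation bound and limit law of the median (Section 3.1). Section 4 treats the denoising estimator through an algebraic identity. Our Theorems 1–3 correspond to Theorems 1–3 of [7], and Appendix B proves every probabilistic inequality they need beyond those of Markov, Cauchy–Schwarz and Minkowski. Remarks 1 and 2 correct a moment bound and a definition in [7].

**Notation.** We write $[M]=\{1,\dots,M\}$ and $x_+=\max\{x,0\}$, and $\mathbb 1\{\cdot\}$ is the indicator function. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Q=1-\Phi$.

## 2 Problem formulation

Let $\mathbf X\in\mathcal X$ be a feature and $C\in[M]$ its class, where $M\ge2$. The soft label of $\mathbf X$ is the vector $\mathbf Y$ with entries $Y_j=\Pr(C=j\mid\mathbf X)$.

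**Definition 1 (Bayes error rate).** The BER $P_e$ is the infimum of $\Pr(\phi(\mathbf X)\ne C)$ over measurable maps $\phi:\mathcal X\to[M]$.

Since $\Pr(\phi(\mathbf X)\ne C)=\mathbb E[1-Y_{\phi(\mathbf X)}]$, it is optimal to select a largest entry of $\mathbf Y$. Hence
$$P_e=\mathbb E[U],\qquad U:=1-\max_{j\in[M]}Y_j\in[0,L],\qquad L:=1-\frac1M. \tag{1}$$
We put $\sigma^2=\operatorname{Var}(U)$, which is written $\operatorname{Var}(Y_{M:M})$ in [7]. The dataset $\mathcal D=\{(\mathbf x_i,\mathbf y_i)\}_{i=1}^n$ consists of independent copies of $(\mathbf X,\mathbf Y)$, and $U_1,\dots,U_n$ are the corresponding copies of $U$. In Section 3 we assume $\sigma>0$, since otherwise both estimators there equal $P_e$ almost surely.

## 3 BER estimation with soft labels

**Definition 2 (Base estimator [7]).** Let $\psi_{\rm soft}(\mathcal D)=\frac1n\sum_{i=1}^nU_i$.

Our tool for such averages is the following inequality (proof in Appendix B.1). It normalizes a sum of $c$ terms as though there were $c+1$.

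**Proposition 1.** *Let $U_1,\dots,U_c$ be any i.i.d. variables in an interval $[0,L]$, with mean $\mu$ and variance $\sigma^2>0$. Put $N=c+1$ and*
$$S=\frac{\sum_{i=1}^c(U_i-\mu)}{\sigma\sqrt N},\qquad a=\frac{\mu}{\sigma\sqrt N},\qquad b=\frac{L-\mu}{\sigma\sqrt N}.$$
*Then*
$$\Pr(S\ge z+a)\le Q(z)+\begin{cases}b/2 &\text{for all } z\in\mathbb R,\\ 5b/12&\text{for } z\in[0,1].\end{cases} \tag{2}$$
*Consequently, for every $x\in\mathbb R$, both $\Pr(S\ge x)$ and $\Pr(S>x)$ are within $L/(2\sigma\sqrt N)$ of $Q(x)$.*

The first case of (2) gives all our limit laws. The second is needed only to recover the constants of [7]. We begin with the base estimator (proof in Appendix B.2).

**Theorem 1.** *The estimator $\psi_{\rm soft}$ has the following properties:*

1. (Unbiasedness): $\mathbb E[\psi_{\rm soft}]=P_e$;
2. (Consistency): *For $\delta\in(0,1)$, with probability at least $1-\delta$ we have $|\psi_{\rm soft}-P_e|<\sqrt{\frac{L^2}{2n}\ln\frac2\delta}$;*
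3. (Asymptotic Normality): $\sqrt n(\psi_{\rm soft}-P_e)\xrightarrow{d}\mathcal N(0,\sigma^2)$.

### 3.1 Robustness through the median

As in [7], an outlier may carry an arbitrary real label vector, so a single outlier can move $\psi_{\rm soft}$ arbitrarily far. The median-of-means construction [11] prevents this.

**Definition 3 (Median-of-BERs estimator [7]).** Let $n=cK$, and split $\mathcal D$ into blocks $\mathcal D_1,\dots,\mathcal D_K$ of size $c$, independently of the data. Then $\mathrm{MoB}_K$ is the median of the block values $\psi_{\rm soft}(\mathcal D_k)$, $k\in[K]$. For even $K$, we average the two middle values.

**Definition 4 (Breakdown point [4]).** The breakdown point of an estimator is the least fraction of the samples whose replacement by outliers can make the estimate arbitrarily large in absolute value.

We can now state the main theorem (proof in Appendix B.3).

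**Theorem 2.** *The estimator $\mathrm{MoB}_K$ has the following properties:*

1. (Consistency): *Let $K<n$, and let $t>0$ satisfy*
$$t\le\frac K{64}\qquad\text{or}\qquad 3\sqrt{\frac tK}+\frac{5L}{4\sigma\sqrt{c+1}}\le1. \tag{3}$$
*Then, with probability at least $1-2e^{-2t}$,*
$$|\mathrm{MoB}_K-P_e|\le\left(\frac{L^3}{2\sqrt3\,\sigma^2}\,\frac{K}{\sqrt{n-K}}+3\sigma\sqrt t\right)\frac1{\sqrt{n-K}}. \tag{4}$$
*Moreover, $\mathrm{MoB}_K\to P_e$ in probability whenever $K=o(n)$;*
2. (Breakdown): *The breakdown point equals $\lfloor\frac{K+1}2\rfloor\frac1n$;*
3. (Asymptotic Normality): *If $K\to\infty$ and $K=o(\sqrt n)$, then $\sqrt n(\mathrm{MoB}_K-P_e)\xrightarrow{d}\mathcal N(0,\frac\pi2\sigma^2)$.*

The bound (4) is [7, eq. (7)], which is asserted there with probability $1-4e^{-2t}$ for $t\lesssim K$. The first condition in (3) makes the implied constant explicit for every distribution and block size. For long blocks, the second condition reaches $t=(\frac19-o(1))K$. By comparison, [10, Corollary 1] requires $t<0.33^2K$.

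**Remark 1.** The derivation of (4) in [7] uses $\mathbb E|U-P_e|^3\le L^3/(6\sqrt3)$ (its eq. (26)). This fails when $U$ is uniform on $\{0,L\}$, where the moment is $L^3/8$. The loss can be absorbed by the sharper form of [10, Corollary 1]. Our proof uses no third moment.

**Remark 2.** The proof of the breakdown property in [7] counts the outliers needed to spoil half of the blocks, which corresponds to Definition 4. The definition printed there asks only for a displacement of $L/2$, and it also takes a supremum over clean datasets. Read literally, it makes the property false: for $K=3$ and clean block values $0,L,L$, one outlier moves the median from $L$ to $0$. With the clean dataset held fixed, the threshold $L/2$ does give the stated value with probability at least $1-2Ke^{-c/8}$. Appendix B.3 proves this version as well.

## 4 BER estimation with noisy labels

As in [7], let $\mathcal X$ now be finite. We observe $\tilde{\mathbf y}_i=\mathbf y_i+\mathbf z_i$, where the $\mathbf z_i$ are i.i.d., centered and independent of the features.

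**Definition 5 (Denoising estimator [7]).** For a feature $\mathbf x$ that occurs $n_{\mathbf x}\ge1$ times, let $\mathbf s(\mathbf x)$ be the average of its noisy labels, and let $\mathrm{idx}(\mathbf x)$ index a largest entry of $\mathbf s(\mathbf x)$. Put $\psi_{\rm DN}=\frac1n\sum_{i=1}^n\big(1-(\tilde{\mathbf y}_i)_{\mathrm{idx}(\mathbf x_i)}\big)$.

The next result (proof in Appendix B.4) comes from rewriting $\psi_{\rm DN}$ as a Lipschitz function of ordinary averages.

**Theorem 3.** *The estimator $\psi_{\rm DN}$ has the following properties:*

1. (Consistency and Asymptotic Unbiasedness): *$\psi_{\rm DN}\to P_e$ almost surely, and $\mathbb E|\psi_{\rm DN}-P_e|\to0$;*
2. (Denoising Consistency): *Suppose that the noise entries lie in an interval of length $\ell$. Let $\mathbf x$ have soft label $\mathbf y$, and fix $j\in[M]$ and $\delta\in(0,1)$. Conditionally on features with $n_{\mathbf x}\ge1$, with probability at least $1-\delta$,*
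$$|(\mathbf s(\mathbf x))_j-y_j|<\sqrt{\frac{(L+\ell)^2}{2n_{\mathbf x}}\ln\frac2\delta}.$$

The second property is [7, eq. (37)], read entrywise. The first does not need the bounded noise that [7] assumes for asymptotic unbiasedness.

## 5 Conclusion

The deviation bound and the limit laws for the soft-label estimators follow from one resampling inequality for bounded sums, which takes the place of both the Berry–Esseen theorem and the central limit theorem. Boundedness is essential to the argument, so it does not recover the results of [10] for unbounded observations. We have not optimized the constant $1/64$ in (3).

# Appendices

## A Related work

**Direct estimation of the BER.** The soft-label estimator is due to [6] for two classes. The multi-class, robust and denoising estimators studied here, and their guarantees, are due to [7]. Sharper bias bounds and a calibration method for corrupted binary labels appear in [15].

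**Median of means.** Bounds of the form (4) and the limiting variance $\pi\sigma^2/2$ are established in [10], and streamlined accounts of the deviation bound are given in [8, 9]. All three count the blocks beyond a threshold, as we do, and then appeal to the Berry–Esseen theorem for a single block. With Berry–Esseen constant $C_0$, the argument of [10] produces the term $3C_0\,\mathbb E|U-P_e|^3/(c\sigma^2)$. Matching (4) in this way for all distributions and block sizes requires $C_0\le4/(3\sqrt3)<0.77$. The recent expository proofs in [16], which use smoothing followed by Fourier analysis or induction, leave the constant unspecified.

**Stein's method.** The function $f$ in Appendix B.1 and the resampling identity are Stein's [14]. The monotonicity of $wf(w)$, and the device of shifting a threshold to absorb a bounded increment, are standard [3]. The closest argument to ours is that of Shao and Zhang [12], who use this monotonicity to bound an integral between the members of an exchangeable pair by endpoint values. What we add is the arrangement that gives small constants at little cost. We keep the estimate one-sided, resample an extra summand that is independent of the sum of interest, and collect the remaining error in a single covariance.

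## B Proofs and auxiliary results

We use three textbook facts [2], recalled with their usual proofs.

**(F1) Bhatia–Davis [1].** *A variable $W\in[m-a,m+b]$ with mean $m$ has variance at most $ab\le(a+b)^2/4$.* Expand $\mathbb E[(W-m+a)(b-W+m)]\ge0$.

**(F2) Hoeffding [5].** *The average of $n$ i.i.d. variables in an interval of length $L$ exceeds its mean by $\varepsilon>0$ or more with probability at most $e^{-2n\varepsilon^2/L^2}$.* Let $h$ be the logarithmic moment generating function of one centered variable. Then $h(0)=h'(0)=0$, and $h''$ is the variance of a tilted law, so $h''\le L^2/4$ by (F1). Markov's inequality gives the bound $e^{n(\lambda^2L^2/8-\lambda\varepsilon)}$, and we take $\lambda=4\varepsilon/L^2$.

**(F3) Cantelli.** *If $\mathbb E[W]=0$, $\mathbb E[W^2]\le1$ and $x>0$, then $\Pr(W\ge x)\le1/(1+x^2)$.* Apply Markov's inequality to $(xW+1)^2$.

The only numerical input is $\frac56<\Phi(1)=0.841\ldots<\frac{\sqrt3}2$.

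### B.1 Proof of Proposition 1

*Proof.* **The test function.** Let
$$R(w)=\frac{Q(w)}{\varphi(w)}=\int_0^\infty e^{-ws-s^2/2}\,ds,\qquad \rho(w)=wR(w)=1+R'(w).$$
The integral shows that $R'<0<R''$ and $R'''<0$. Hence $\rho$ is increasing and $\rho<1$. Differentiating $R'=wR-1$ twice gives $R'''=(w^2+3)\rho-w^2-2$. Since $w^2+3\ge2\sqrt3|w|$, it follows that
$$\rho(w)<\frac23+\frac{w^2}{3(w^2+3)}\le\frac23+\frac{|w|}{6\sqrt3}. \tag{5}$$

Fix $z$, and set
$$f(w)=\min\{Q(z)R(-w),\ \Phi(z)R(w)\},\qquad g(w)=wf(w).$$
The first expression in the minimum increases, the second decreases, and they agree at $w=z$. Thus $g(w)$ equals $-Q(z)\rho(-w)$ for $w\le z$ and $\Phi(z)\rho(w)$ for $w\ge z$, so $g$ is increasing. Also,
$$f'(w)=g(w)+Q(z)-\mathbb 1\{w>z\}\qquad(w\ne z). \tag{6}$$
Finally, $g(w)$ has the sign of $w$, so the definition of $f$ as a minimum gives
$$-Q(z)\rho(|w|)\le g(w)\le\Phi(z)\rho(|w|). \tag{7}$$

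**The extra summand.** The variables $\xi_i=(U_i-\mu)/(\sigma\sqrt N)$ lie in $[-a,b]$ and have mean $0$ and variance $1/N$. Take two further independent copies $\xi_0$ and $\xi'$, and put
$$T=S+\xi_0,\qquad T'=S+\xi',\qquad\Delta=\xi_0-\xi'.$$
Then $\mathbb E[T^2]=1$. The variable $\Delta$ is symmetric and independent of $S$, and $N\mathbb E[\Delta_+^2]=1$. We have
$$\mathbb E[g(T)]\overset{(a)}=N\mathbb E[\xi_0f(T)]\overset{(b)}=N\mathbb E[\Delta f(T)]\overset{(c)}=N\mathbb E\big[\Delta_+\big(f(T)-f(T')\big)\big], \tag{8}$$
where (a) uses the symmetry of $T$ in its $N$ summands; (b) holds because $\xi'$ is centered and independent of $T$; and (c) exchanges $\xi_0$ and $\xi'$ on the event $\Delta<0$.

If $T'<w<T$, then $g(w)\le g(T)$ and $w>S-a$. Integrating (6) therefore gives, when $\Delta>0$,
$$f(T)-f(T')\le\Delta\big(g(T)+Q(z)-\mathbb 1\{S\ge z+a\}\big).$$
Let $v(x)=\mathbb E[(x-\xi')_+^2]$ and $V=\sum_{i=0}^cv(\xi_i)$, so that $\mathbb E[V]=1$. Substituting into (8), and using the symmetry of $T$ again, we obtain
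$$\Pr(S\ge z+a)-Q(z)\le N\mathbb E[\Delta_+^2g(T)]-\mathbb E[g(T)]=\operatorname{Cov}(V,g(T)). \tag{9}$$

**The covariance.** Each $v(\xi_i)$ has mean $1/N$ and lies between $0$ and $v(b)=b^2+1/N$. By (F1), $\operatorname{Var}(V)\le b^2$.

By (7), $g$ takes values in an interval of length $1$, so $g(T)$ has standard deviation at most $1/2$. If $z\in[0,1]$, then $Q(z)\le\Phi(z)<\sqrt3/2$, and (5) and (7) give
$$\Big|g(w)-\frac{\Phi(z)-Q(z)}3\Big|\le\frac13+\frac{|w|}{12}.$$
As $\mathbb E[T^2]=1$, the standard deviation is then at most $5/12$. The Cauchy–Schwarz inequality in (9) proves (2).

For the last assertion, $Q$ is $\frac12$-Lipschitz, so (2) gives $\Pr(S\ge x)\le Q(x)+\frac{a+b}2$. The same bound for the variables $L-U_i$ at the point $-x$ gives $\Pr(S>x)\ge Q(x)-\frac{a+b}2$. Here $a+b=L/(\sigma\sqrt N)$. $\square$

### B.2 Proof of Theorem 1

*Proof.* Unbiasedness is (1), and consistency is (F2) applied to both tails. Proposition 1 with $c=n$ shows that
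$$\sqrt{\frac n{n+1}}\cdot\frac{\sqrt n(\psi_{\rm soft}-P_e)}\sigma\xrightarrow{d}\mathcal N(0,1),$$
which gives asymptotic normality. $\square$

### B.3 Proof of Theorem 2

*Proof.* We repeatedly use that at least $K/2$ block values are $\ge\mathrm{MoB}_K$, and at least $K/2$ are $\le\mathrm{MoB}_K$. Let $N,S,a,b$ be as in Proposition 1 for the first block, so that
$$\psi_{\rm soft}(\mathcal D_1)-P_e=\frac{\sigma\sqrt N}c\,S. \tag{10}$$

**Consistency.** Put
$$u=\sqrt{\frac tK},\qquad\beta=\frac{L^3}{2\sqrt3\,\sigma^3\sqrt N}=\frac{N(a+b)^3}{2\sqrt3}.$$
We claim that
$$\Pr(S\ge\beta+3u)\le\tfrac12-u. \tag{11}$$

By (F1) we have $1/N\le ab$, so $(a+b)^3\le2\sqrt3\,\beta ab$. By the AM–GM inequality, $(a+b)^3$ is at least $4ab(a+b)$ and at least $\frac{27}4ab^2$. Hence $a+b\le\frac{\sqrt3}2\beta$ and $b\le\frac{8\sqrt3}{27}\beta$, which give
$$a+\tfrac54b\le\tfrac{31\sqrt3}{54}\beta\le\beta,\qquad\tfrac54b\le\tfrac{10\sqrt3}{27}\beta\le\tfrac23\beta. \tag{12}$$

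Let $z=\frac54b+3u$. If $z\le1$, then $Q(z)\le\frac12-\frac z3$, because $Q$ is convex on $[0,1]$ and $Q(1)<\frac16$. By (12) and (2),
$$\Pr(S\ge\beta+3u)\le\Pr(S\ge z+a)\le\frac12-\frac z3+\frac{5b}{12}=\frac12-u.$$
If $z>1$, the second condition in (3) fails, so $u\le\frac18$. Then (12) gives $\beta+3u\ge\frac32(z-u)>\frac{21}{16}>\sqrt{5/3}$, and (F3) bounds the probability by $\frac38\le\frac12-u$. This proves (11).

Set $r=\sigma\sqrt N(\beta+3u)/c$. By (10) and (11), each block value is at least $P_e+r$ with probability at most $\frac12-u$. Applying (F2) to the $K$ indicators of these events, we obtain
$$\Pr(\mathrm{MoB}_K\ge P_e+r)\le e^{-2Ku^2}=e^{-2t}.$$
Replacing $U_i$ by $L-U_i$ gives the same bound for the lower tail. Since $(c+1)(c-1)\le c^2$,
$$r=\frac{L^3}{2\sqrt3\,\sigma^2c}+\frac{3\sigma u\sqrt{c+1}}c\le\frac{L^3}{2\sqrt3\,\sigma^2(c-1)}+\frac{3\sigma u}{\sqrt{c-1}}.$$
As $c-1=(n-K)/K$, this is the right-hand side of (4).

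For convergence in probability, Markov's inequality for the number of deviating blocks and (F2) give $\Pr(|\mathrm{MoB}_K-P_e|\ge\varepsilon)\le4e^{-2c\varepsilon^2/L^2}$. This tends to $0$ when $K=o(n)$.

**Breakdown.** Fewer than $K/2$ outliers touch fewer than $K/2$ blocks. Some untouched block value is then at least the median, and some untouched block value is at most the median. So the median stays within the range of the clean block values. Conversely, put one outlier in each of $\lceil K/2\rceil=\lfloor\frac{K+1}2\rfloor$ blocks, and let its largest label entry tend to $+\infty$. These block values tend to $-\infty$, and so does the median.

If the clean block values have range less than $L/2$, the same argument shows that $\lfloor\frac{K+1}2\rfloor$ outliers are necessary and sufficient for a displacement of $L/2$. By (F2) with $\varepsilon=L/4$, this range condition holds with probability at least $1-2Ke^{-c/8}$, as claimed in Remark 2.

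**Asymptotic normality.** Fix $x\in\mathbb R$, and let $B$ count the block values that exceed $P_e+\sigma x/\sqrt n$. Then $B$ is binomial with parameters $K$ and $p$, where (10) and Proposition 1 give
$$\left|\,p-Q\Big(\frac x{\sqrt K}\sqrt{\frac c{c+1}}\Big)\right|\le\frac L{2\sigma\sqrt{c+1}}.$$
Since $K\to\infty$ and $K/c=K^2/n\to0$, we get $p\to\frac12$ and $\sqrt K(\frac12-p)\to x/\sqrt{2\pi}$. Moreover,
$$\Pr(B<K/2)\le\Pr\big(\sqrt n(\mathrm{MoB}_K-P_e)\le\sigma x\big)\le\Pr(B\le K/2).$$
Apply Proposition 1 once more, now to the $K$ indicators that make up $B$. Both outer probabilities equal
$$\Phi\left(\frac{K(\frac12-p)}{\sqrt{p(1-p)(K+1)}}\right)+O(K^{-1/2}),$$
which tends to $\Phi(x\sqrt{2/\pi})$. This is the distribution function of $\mathcal N(0,\pi/2)$ at $x$. $\square$

### B.4 Proof of Theorem 3

*Proof.* Let $\hat p(\mathbf x,j)=\frac1n\sum_{i=1}^n\mathbb 1\{\mathbf x_i=\mathbf x\}(\tilde{\mathbf y}_i)_j$. This is an average of i.i.d. integrable variables with mean $p(\mathbf x,j)=\Pr(\mathbf X=\mathbf x,C=j)$. It equals $\frac{n_{\mathbf x}}n(\mathbf s(\mathbf x))_j$ for observed features and vanishes for the others. Grouping the samples by feature gives
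$$\psi_{\rm DN}=1-\sum_{\mathbf x}\max_j\hat p(\mathbf x,j),\qquad\text{while}\qquad P_e=1-\sum_{\mathbf x}\max_jp(\mathbf x,j).$$
Hence $|\psi_{\rm DN}-P_e|\le\sum_{\mathbf x,j}|\hat p(\mathbf x,j)-p(\mathbf x,j)|$. By the law of large numbers, this finite sum tends to $0$ almost surely and in mean.

Given the features, $(\mathbf s(\mathbf x))_j-y_j$ is an average of $n_{\mathbf x}$ centered i.i.d. variables in an interval of length at most $L+\ell$. The second property is therefore (F2) applied to both tails. $\square$
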